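# Universal Languages for Ontology Mediated Query Answering with Modular Classes of Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

An ontology language is universal for a family if it belongs to the family and expresses every ontology that any member expresses. Zhang et al. (2020) showed that the family of all PTIME languages for ontology mediated query answering has, in general, no universal member. We call a language of disjunctive embedded dependencies (DEDs) *modular* if it is closed under union and under renaming of relation symbols, and contains linear TGDs and monadic Datalog. We prove that the data complexity of every modular language is in PTIME, coNP-complete or undecidable. Moreover, if the data schema has a relation of arity at least two, then both the decidable and the PTIME modular languages have a universal member. For the first family it is the language of clique-guarded DEDs with nominals. For the second it is, unless PTIME = NP, the fragment whose only disjunctions are choices among nullary atoms. Expressiveness is measured by the answers to unions of conjunctive queries.

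## Introduction

In ontology mediated query answering (OMQA), a query is evaluated over a database together with a logical theory of the domain. Since the general problem is undecidable, much work has gone into designing tractable ontology languages. Linear and guarded tuple-generating dependencies (TGDs) (Calì, Gottlob, and Lukasiewicz 2012) and frontier-guarded TGDs (Baget et al. 2011a; 2011b) form an increasing sequence of such languages. Does this sequence have an end?

Zhang et al. (2020) made the question precise by asking for a *universal* tractable language. They proved by diagonalization that there is none. They also constructed a language for local ontologies by encoding Turing machines, and pointed to natural universal languages as a goal for further work. In their negative result, a language is any decidable set of theories, and it is enlarged by adjoining one isolated theory. The languages listed above have more structure: two theories can be merged, and the names of relations do not matter. We show that, for languages of dependencies that contain two basic kinds of rules, these closure properties reverse the answer.

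Several earlier results concern maximal languages. Calvanese et al. (2013) showed that certain DL-Lite logics are maximal among first-order rewritable combinations of description logic constructors. Krötzsch, Rudolph, and Schmitt (2015) used closure under union and renaming, with further syntactic principles, to identify a largest description logic fragment expressible in Datalog. We borrow these two conditions from them. Particular combinations of decidable features are known to be undecidable (Baget et al. 2011a; Gottlob, Pieris, and Tendera 2013; Amarilli and Benedikt 2015). Essential use of disjunction is known to cause coNP-hardness for ontologies invariant under disjoint unions (Lutz and Wolter 2017; Hernich et al. 2020). Guarded logics have been characterized by invariance and interpolation properties (van Benthem, ten Cate, and Väänänen 2009; Bárány, Benedikt, and ten Cate 2018; ten Cate and Comer 2024), and several rule languages by closure properties of their ontologies (Zhang and Jiang 2022).

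We consider arbitrary finite sets of DEDs, which suffice to express all recursively enumerable ontologies (Zhang, Zhang, and You 2016). A class of such sets is *modular* if it is closed under union and renaming and contains linear TGDs and monadic Datalog. Our contributions are the following.

- Every modular class has PTIME, coNP-complete or undecidable data complexity.
- Outside the undecidable case, all its theories can be expressed by clique-guarded DEDs with nominals.
- In the PTIME case, assuming PTIME ≠ NP, Horn rules of this kind suffice, together with choices among nullary atoms.

The two resulting languages are themselves modular, and so they are universal. Clique guards are due to Grädel (1999), and clique-guarded negation to Bárány, ten Cate, and Segoufin (2015). What we add is that, for modular classes, decidability alone forces this syntax up to query equivalence.

## Preliminaries

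**Databases and Instances.** An *instance* is a set of facts over a finite relational schema, which may contain nullary symbols. A *database* is a finite instance. We write $adom(I)$ for the set of elements occurring in $I$. Two distinct elements are *adjacent* in $I$ if they occur in a common fact. Paths and cliques refer to this graph. A conjunction of relational atoms is also viewed as an instance whose elements are its terms.

**Queries.** A *conjunctive query* (CQ) is an existentially quantified conjunction of relational atoms and equalities, in which every quantified variable occurs in a relational atom. It may have free variables, and it may mention elements as parameters. A *UCQ* is a finite disjunction of CQs. An *atomic query* has the form $\exists\bar x\,Q(\bar x)$.

**Dependencies.** A *DED*, or *rule*, is a constant-free, universally quantified implication
$$\varphi(\bar x)\to\psi_1(\bar x)\vee\dots\vee\psi_n(\bar x).$$
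The *body* $\varphi$ is a possibly empty conjunction of relational atoms containing all of $\bar x$, and the $\psi_i$ are CQs. A *theory* is a finite set of rules. A rule is

- *Horn* if $n\le1$, and a *denial* if $n=0$;
- a *linear TGD* if $n=1$, it has no equality, and its body has at most one atom;
- *monadic* if its head is one relational atom of arity at most one, without existential variables.

Linear TGDs, monadic rules and denials are called *basic*. A rule with UCQs in its body abbreviates the rules obtained by distributing disjunctions and eliminating equalities by substitution.

For a Boolean UCQ $q$ with parameters in $adom(D)$, we write $D\cup\Sigma\models q$ if $q$ holds in all models of $\Sigma$ that contain $D$. *Data complexity* refers to this problem with $\Sigma$ and $q$ fixed. Elements outside the active domain do not affect rules or queries, so compactness and the Löwenheim–Skolem theorem apply to instances.

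## Modular Languages in OMQA

We first recall the notions of Zhang et al. (2020). Let $\mathscr D$ and $\mathscr Q$ be disjoint finite schemas. A decidable class $T$ of theories induces a *DED-language* over $(\mathscr D,\mathscr Q)$. In it, $\Sigma\in T$ defines the *ontology* consisting of all pairs $(D,q)$ of a $\mathscr D$-database and a Boolean $\mathscr Q$-UCQ with $D\cup\Sigma\models q$.

The language is *PTIME-compilable* if one can compute from $\Sigma\in T$ and $q$ a polynomial-time algorithm that decides this entailment on input $D$. We call it *decidable* if the entailment is decidable on input $(\Sigma,D,q)$. A member of a family of languages is *universal* if it defines every ontology defined in any member.

**Definition 1.** A class of theories, and the language it induces, is *modular* if it

1. is closed under finite unions;
2. is closed under injective, arity-preserving renamings of relation symbols; and
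3. contains every finite set of linear TGDs and monadic rules.

A modular class need not contain the subsets of its theories. Thus a rule may be admitted only in the company of other rules that keep it harmless. Frontier-guarded TGDs form a modular class.

**Definition 2.** The *pieces* of a CQ are the groups of its atoms, equalities included, that are connected through shared existential variables. A rule is *clique-guarded* if, in every piece of every disjunct, the free variables are pairwise adjacent in the body. A *nominal axiom* has the form $N(x)\wedge N(y)\to x=y$. A *switch* has the form $\top\to S_1\vee\dots\vee S_n$ with nullary $S_i$.

The class $\mathsf{CG}^\vee$ consists of all finite sets of clique-guarded rules and nominal axioms. The class $\mathsf{CG}$ consists of those in which every non-Horn rule is a switch.

Both classes are modular, and membership in them is decidable in polynomial time.

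A theory $\Sigma$ is *expressible* in a class if, for every finite schema $\mathscr R$ containing its symbols, some theory of the class entails the same Boolean $\mathscr R$-UCQs as $\Sigma$ over every $\mathscr R$-database. Auxiliary symbols are allowed.

**Example 1.** The rule $E(x,y)\wedge E(y,z)\wedge E(z,x)\to\exists w\,R(x,y,z,w)$ is in $\mathsf{CG}$.

The rule $A(x)\wedge A(y)\to B(x)\vee C(y)$ is expressible in $\mathsf{CG}$, using a switch between $A(x)\to B(x)$ and $A(x)\to C(x)$.

The rule $A(x)\wedge A(y)\to x=y\vee B(x)\vee B(y)$ is not clique-guarded. It is expressed in $\mathsf{CG}^\vee$ by $A(x)\to B(x)\vee N(x)$ and a nominal axiom for $N$.

## Universality for the Modular Case

Our main results are as follows.

**Theorem 1.** *Every modular class $T$ satisfies one of the following conditions, and exactly one if PTIME ≠ NP.*

1. *All theories of $T$ are expressible in $\mathsf{CG}$, and their data complexity is in PTIME for every Boolean UCQ.*
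2. *All theories of $T$ are expressible in $\mathsf{CG}^\vee$, and their data complexity is in coNP for every Boolean UCQ. It is coNP-hard for some theory of $T$ and an atomic query.*
3. *The data complexity of some theory of $T$ and an atomic query is undecidable.*

Theorem 1 allows data over any finite schema and makes no effectiveness assumption on $T$. The next theorem concerns fixed schemas.

**Theorem 2.** *Suppose that $\mathscr D$ has a symbol of arity at least two and that $\mathscr Q$ is nonempty. Among the modular DED-languages over $(\mathscr D,\mathscr Q)$:*

1. *$\mathsf{CG}^\vee$ is universal for the decidable ones.*
2. *The PTIME-compilable ones have a universal member. It is $\mathsf{CG}$ if PTIME ≠ NP, and $\mathsf{CG}^\vee$ otherwise.*

For Horn theories, the proof gives a dichotomy without complexity assumptions.

**Corollary 3.** *Every modular class of Horn theories satisfies condition 1 or condition 3 of Theorem 1.*

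The proof has three parts. We begin with the upper bounds. We then identify behaviors of a theory that basic rules can turn into hardness. The main part shows that a theory without these behaviors can be chased by clique-guarded steps, apart from a bounded number of exceptional elements. Those elements become the nominals.

The upper bounds extend known ones for frontier-guarded TGDs (Baget et al. 2011b) and guarded negation (Bárány, ten Cate, and Otto 2012). We use the following result of Courcelle (1989): given a first-order sentence and a number $w$, it is decidable whether the sentence has a countable model of treewidth at most $w$.

**Proposition 4.** *From $\Sigma\in\mathsf{CG}^\vee$ and a Boolean UCQ $q$ one can compute a polynomial-time algorithm that maps each database $D$ to a list of propositional CNFs, one of which is satisfiable iff $D\cup\Sigma\not\models q$. If $\Sigma\in\mathsf{CG}$, the CNFs are Horn.*

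*Proof.* Mark the parameters of $q$ by fresh unary facts and turn $q$ into denials. It remains to test whether $D\cup\Sigma$ has a model. If $\Sigma\in\mathsf{CG}$, treat each way of resolving the switches separately, so that all rules are Horn.

Split each Horn rule into one rule per piece, leaving denials unchanged. Replace each non-Horn rule, with body $\varphi$, by the following rules, where the $P_\pi$ are fresh:

- $\varphi\to\pi(\bar y)\vee P_\pi(\bar y)$ for each piece $\pi(\bar y)$;
- $\varphi\wedge P_{\pi_1}(\bar y_1)\wedge\dots\wedge P_{\pi_n}(\bar y_n)\to\bot$ for each choice of one piece from every disjunct.

This preserves satisfiability. Except in nominal axioms, the *frontier* of each rule, meaning the set of variables shared by body and head, is now a clique of the body. Let $m$ bound all arities and the number of variables in a rule.

For each symbol $N$ with a nominal axiom, choose an element $c_N$ from $adom(D)$ or from a fixed, sufficiently large stock of fresh elements. Consider only models with $N\subseteq\{c_N\}$. There are polynomially many choices, and each will give one CNF. Let $K$ be the set of chosen elements and let $A=adom(D)\cup K$.

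A *small query* is an equality-free Boolean CQ with at most $m$ terms and with parameters in $A$. A *window* is a set $X$ with $K\subseteq X\subseteq A$ and $|X\setminus K|\le m$. A set $F\supseteq D$ of small queries is *coherent* if, for each window $X$, some model $M_X$ of $\Sigma$ agrees with $F$ on all small queries with parameters in $X$.

*Claim. A model containing $D$ exists iff a coherent set exists.*

A model gives the coherent set of its true small queries. Conversely, let $F$ be coherent. Rename the elements of each $M_X$ outside $X$ to be fresh and private to $M_X$. Let $M$ be the union of the $M_X$ for which $X\setminus K$ is a clique of $D$. Then $M$ contains $D$ and satisfies the nominal axioms.

Let $h$ map the body $\varphi$ of another rule into $M$. The frontier values lie in $X\cup adom(M_X)$ for one of the windows used. Indeed, if one value is outside $A$, it belongs to a unique $M_X$, which contains all its neighbors. Otherwise, the values outside $K$ form a clique of $D$.

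Assign each fact of $h(\varphi)$ to some $M_{X'}$ containing it. Let $Y$ be the window $K\cup(adom(h(\varphi))\cap A)$. For $X'\ne X$, the facts assigned to $X'$, with the elements outside $A$ quantified, form a small query in $F$. All these queries hold in $M_Y$. So does their conjunction with the parameters outside $X$ quantified. This conjunction is again small, so it belongs to $F$ and holds in $M_X$. Hence $\varphi$ has a match in $M_X$ that agrees with $h$ on the frontier, and the head holds. This proves the claim.

Coherence imposes one constraint per window, on boundedly many truth values. This gives a CNF of polynomial size. Models of Horn rules are closed under direct products, where we identify $(u,u)$ with $u$. In the Horn case, each constraint is therefore closed under intersection and has a Horn CNF.

Up to renaming there are finitely many constraints, and it remains to compute them. By Courcelle's result, it suffices to replace any $M_X$ by a model of computably bounded treewidth. Start with a finite subinstance of $M_X$ containing one witness for each true small query over $X$. Let $g$ be its inclusion into $M_X$. We maintain that $g$ separates adjacent elements, fixes $X$, and maps no other element into $X$.

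Process all matches of rules other than nominal axioms in a fair order. For each match, $g$ is injective on the frontier values together with $X$. We can therefore attach to these elements an isomorphic copy of a witness for the head in $M_X$, with all other elements fresh, and extend $g$. The union is a model of $\Sigma$ with the same small queries over $X$. Each step attaches at most $m$ elements to a clique together with $X$, which bounds the treewidth. ∎

## Sources of Intractability

For a theory $\Sigma$, let $\langle\Sigma\rangle$ be the class of finite unions of renamed copies of $\Sigma$ and finite sets of basic rules. All symbols introduced below are fresh.

**Definition 3.** A theory $\Gamma$ *defines a grid* if there are symbols $\mathit{Right}$ and $\mathit{Up}$, a UCQ $\mathit{cell}(\bar x,\bar y,s)$, a model $M$ of $\Gamma$, and tuples $\bar a_i,\bar b_j$ ($i,j\in\mathbb N$) with the following properties.

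- **(G1)** In $M$, $\mathit{Right}$ and $\mathit{Up}$ hold exactly for the pairs $(\bar a_i,\bar a_{i+1})$ and $(\bar b_j,\bar b_{j+1})$, respectively. The query $\mathit{cell}$ holds only at pairs $(\bar a_i,\bar b_j)$. The sets $\{s:\mathit{cell}(\bar a_i,\bar b_j,s)\}$ are nonempty and pairwise disjoint.
- **(G2)** From $n$ one can compute, up to renaming, a finite $D_n\subseteq M$ together with the tuples $\bar a_0,\dots,\bar a_n,\bar b_0$ in it, such that the following holds for every homomorphism $f$ from $D_n$ to a model of $\Gamma$. The sequence $f(\bar a_0),\dots,f(\bar a_n)$ starts an infinite $\mathit{Right}$-chain, $f(\bar b_0)$ starts an infinite $\mathit{Up}$-chain, and $\exists s\,\mathit{cell}$ holds at every pair from these two chains.

We call $\Sigma$ *grid-free* if no theory in $\langle\Sigma\rangle$ defines a grid.

Fix a deterministic one-tape Turing machine with an undecidable halting problem.

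**Lemma 5.** *If $\Gamma$ defines a grid, there are an extension $\Gamma'$ of $\Gamma$ by basic rules and a computable map $w\mapsto D^w$ with the following property. If the machine halts on $w$, then $D^w$ has no homomorphism to a model of $\Gamma'$. Otherwise $D^w$ is contained in such a model.*

*Proof.* Write configurations as infinite rows of symbols, with a fixed marker $\#$ in column 0. For $i\ge1$, the symbol at $(i,j+1)$ is a function $\delta$ of those at $(i-1,j)$, $(i,j)$ and $(i+1,j)$. Suppose the initial row for $w$ is $c_0\cdots c_{n-1}$ followed by blanks. Obtain $D^w$ from $D_n$ by adding $\mathit{Init}_{c_i}(\bar a_i,\bar b_0)$ for $i<n$, and $\mathit{End}(\bar a_n,\bar b_0)$.

Let $H(s,s')$ be the UCQ
$$\exists\bar x\bar x'\bar y\,\big(\mathit{cell}(\bar x,\bar y,s)\wedge \mathit{Right}(\bar x,\bar x')\wedge \mathit{cell}(\bar x',\bar y,s')\big),$$
and define $V(s,s')$ likewise from $\mathit{Up}$. Add the monadic rules
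$$\begin{gathered}
\mathit{Init}_c(\bar x,\bar y)\wedge \mathit{cell}(\bar x,\bar y,s)\to P_c(s),\qquad \mathit{End}(\bar x,\bar y)\wedge \mathit{cell}(\bar x,\bar y,s)\to Z(s),\\
Z(s)\wedge H(s,s')\to Z(s'),\qquad Z(s)\to P_{\rm blank}(s),\qquad P_\#(s)\wedge V(s,s')\to P_\#(s'),\\
P_b(s_1)\wedge H(s_1,s_2)\wedge P_c(s_2)\wedge H(s_2,s_3)\wedge P_d(s_3)\wedge V(s_2,s)\to P_{\delta(b,c,d)}(s),
\end{gathered}$$
and a denial $P_c(s)\to\bot$ for each halting symbol $c$. By (G2), these rules reproduce the run in every model to which $D^w$ maps. If the run does not halt, then by (G1) we obtain a model by adding $D^w$ to $M$ and labeling the cells according to the run. ∎

We obtain grids in two ways. The first uses a theory that creates a separate fact for each pair of tuples.

**Lemma 6.** *Let $\lambda(\bar z,\bar x)$ and $\rho(\bar z,\bar y)$ be conjunctions of relational atoms. Let $p(\bar z,\bar x,\bar y)$ and $\kappa(\bar z,\bar x,\bar y,\bar s)$ be UCQs such that $\kappa$ implies an atom $R(\bar s)$ and*
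$$\Sigma\models\lambda\wedge\rho\to p\vee\exists\bar s\,\kappa.$$
*Suppose that a model of $\Sigma$ has tuples $\bar c,\bar a_i,\bar b_j$ ($i,j\in\mathbb N$), with all entries distinct, such that $\lambda\wedge\rho\wedge\neg p$ holds at every $(\bar c,\bar a_i,\bar b_j)$ and the sets $\{\bar s:\kappa(\bar c,\bar a_i,\bar b_j,\bar s)\}$ are pairwise disjoint. Then $\Sigma$ is not grid-free.*

*Proof.* Add the basic rules
$$\begin{gathered}
X(\bar z,\bar x)\to\exists\bar x'\,(\lambda(\bar z,\bar x)\wedge X(\bar z,\bar x')\wedge \mathit{Right}(\bar x,\bar x')),\\
Y(\bar z,\bar y)\to\exists\bar y'\,(\rho(\bar z,\bar y)\wedge Y(\bar z,\bar y')\wedge \mathit{Up}(\bar y,\bar y')),\\
X(\bar z,\bar x)\wedge Y(\bar z,\bar y)\wedge p\to\bot,\qquad R(\bar s)\to\exists t\,\mathit{Tag}(\bar s,t).
\end{gathered}$$
Let $\mathit{cell}(\bar x,\bar y,t)$ be $\exists\bar z\bar s\,(X(\bar z,\bar x)\wedge Y(\bar z,\bar y)\wedge\kappa\wedge \mathit{Tag}(\bar s,t))$.

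Expand the given model by the facts $X(\bar c,\bar a_i)$ and $Y(\bar c,\bar b_j)$, the two successor relations, and a fresh tag for each $R$-fact. This gives (G1). For (G2), let $D_n$ consist of $Y(\bar c,\bar b_0)$ and the $X$- and $\mathit{Right}$-facts on $\bar a_0,\dots,\bar a_n$. ∎

The second way uses a functional dependency.

**Lemma 7.** *Suppose that some $\Gamma\in\langle\Sigma\rangle$ entails $F(\bar z,\bar y,x)\wedge F(\bar z,\bar y,x')\to x=x'$, where $\bar y$ has length $r\ge1$. Suppose that a model of $\Gamma$ contains facts $F(\bar c,\bar e_n)$ for $n\in\mathbb N$, where each $\bar e_n$ has length $r+1$ and all entries of $\bar c,\bar e_0,\bar e_1,\dots$ are distinct. Then $\Sigma$ is not grid-free.*

*Proof.* Take $r+1$ copies of $\Gamma$ over disjoint schemas, with copies $F_0,\dots,F_r$ of $F$. Write $\bar v=\bar z_0\cdots\bar z_r$, and read subscripts of $F$ and $W$ modulo $r+1$. Add the linear TGDs
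$$\mathit{Row}(\bar v,u,\bar y)\to\exists u'\,(\mathit{Row}(\bar v,u',\bar y)\wedge \mathit{Up}(u,u')\wedge W_0(\bar v,u,\bar y)),$$
$$\begin{aligned}
W_i(\bar v,u,y_1,\dots,y_r)\to\exists y_{r+1}\exists s\,\big(&F_i(\bar z_i,y_1,\dots,y_{r+1})\wedge W_{i+1}(\bar v,u,y_2,\dots,y_{r+1})\\
&\wedge \mathit{Right}(y_1,y_2)\wedge \mathit{Cell}(y_1,u,s)\big).
\end{aligned}$$
The atom $\mathit{Cell}$ serves as $\mathit{cell}$.

Take distinct elements $a_0,a_1,\dots$. Rename the $i$-th copy of the given model so that it contains $F_i(\bar c_i,a_n,\dots,a_{n+r})$ for all $n\equiv i \pmod{r+1}$, with $\bar c_i$ fresh. This is possible because these segments are disjoint. The union satisfies all copies of $\Gamma$, as their schemas are disjoint.

Put $\bar d=\bar c_0\cdots\bar c_r$. With fresh elements $b_j$ and $s_{nj}$, add the two successor relations and all facts
$$\mathit{Row}(\bar d,b_j,a_0,\dots,a_{r-1}),\quad W_n(\bar d,b_j,a_n,\dots,a_{n+r-1}),\quad \mathit{Cell}(a_n,b_j,s_{nj}).$$
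This gives (G1).

Let $D_n$ consist of the $\mathit{Row}$-fact for $b_0$ and the $F_i$-facts for the segments starting at $a_0,\dots,a_n$. In any model to which $D_n$ maps, functionality forces all rows to generate the same sequence of $y$-values. This sequence begins with the images of $a_0,\dots,a_n$, which gives (G2). ∎

The remaining source of hardness is disjunction. Call $\Sigma$ *uniform* if, whenever $\Sigma\models\varphi(\bar x)\to p_1(\bar x)\vee\dots\vee p_n(\bar x)$ for a body $\varphi$, UCQs $p_i$ and $n\ge1$, every model of $\Sigma$ satisfies one of the rules $\varphi\to p_i$. The choice of $i$ may depend on the model.

**Lemma 8.** *If $\Sigma$ is not uniform, there is $\Gamma\in\langle\Sigma\rangle$ such that, for every graph $D$ given by a binary relation $E$, $D\cup\Gamma$ has a model iff $D$ is 4-colorable.*

*Proof.* Take a counterexample to uniformity with $n$ least. Clearly $n\ge2$. Suppose $n\ge3$. By minimality, every model satisfies $\varphi\to p_1$ or $\varphi\to p_2\vee\dots\vee p_n$. Hence $\Sigma$ entails
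$$\varphi(\bar x)\wedge\varphi(\bar y)\to\bigvee_{i\ge2}\big(p_1(\bar y)\vee p_i(\bar x)\big).$$
With the same model, this is a counterexample with $n-1$ disjuncts. So $n=2$.

Thus some model $I$ has a match of $\varphi$ satisfying only $p_1$ and another satisfying only $p_2$. Add, for $i,j\in\{1,2\}$,
$$\begin{gathered}
E(v,v')\to U(v)\wedge U(v'),\qquad U(v)\to\exists\bar x\bar y\,(\varphi(\bar x)\wedge\varphi(\bar y)\wedge L(v,\bar x,\bar y)),\\
L(v,\bar x,\bar y)\wedge p_i(\bar x)\wedge p_j(\bar y)\to C_{ij}(v),\qquad E(v,v')\wedge C_{ij}(v)\wedge C_{ij}(v')\to\bot.
\end{gathered}$$
Every model yields a 4-coloring. Conversely, a coloring yields a model by linking each vertex through $L$ to the appropriate pair of matches in $I$. ∎

## From Grid-Freeness to Clique Guards

Throughout this section, until the proofs of the main theorems, $\Sigma$ is a grid-free theory over a finite schema $\mathscr R$. "Model" means model of $\Sigma$, and $m\ge1$ bounds the number of variables in a rule.

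For a homomorphism $g:D\to J$, let $tp(g)$ be the set of Boolean CQs with parameters in $adom(D)$ that hold in $J$ under $g$. If $g$ is an inclusion, we write $tp_J(D)$. A model $J\supseteq I$ is a *pure extension* of a model $I$ if $tp_J(I)=tp_I(I)$.

A countable model $I$ is *closed* if every formula $\exists\bar x\,(\varphi\wedge\neg p)$ with parameters in $I$ that holds in some pure extension already holds in $I$. Here $\varphi$ is a conjunction of relational atoms containing $\bar x$, and $p$ is a UCQ.

Every countable model has a closed pure extension, by the usual construction of existentially closed models (Hodges 1993). Process all such formulas in a fair order, passing to a countable pure extension that satisfies the current formula whenever one exists. The union of this chain is a model and a pure extension of each member, and the formulas persist in pure extensions.

The following notions are relative to a set $K$ of elements, which are the candidates for nominals.

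**Definition 4.** A *trigger* in $D$ is a rule of $\Sigma$ with a homomorphism $h$ from its body to $D$. A *step* for it is an instance $D\cup h'(\psi)$, where $\psi$ is a disjunct of the rule, $h'$ extends $h$ and satisfies the equalities of $\psi$, and $h'(\psi)$ is the image of the relational atoms of $\psi$. Elements of the step outside $adom(D)\cup K$ are *new*.

The step is *$r$-guarded* if the following holds. Whenever two distinct elements of $adom(D)\setminus K$ are joined in $h'(\psi)$ by a path of length at most $r$ whose inner vertices are new, they are adjacent in $D$. It is *guarded* if this holds for all $r$, or equivalently for $r=m$.

**Definition 5.** A homomorphism $g:D\to J$ is *$K$-reduced* if it fixes the elements of $K$, maps no other element into $K$, and gives adjacent elements different values.

For a countable model $I$ and $K\subseteq adom(I)$, the pair $(I,K)$ is *separating* if, for every $K$-reduced homomorphism $g$ from a countable instance $D$ to a pure extension of $I$, there is a model $M\supseteq D$ with $tp_M(D)\subseteq tp(g)$.

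Thus the identifications made by $g$ can be undone without making any further query true. If a map is injective on the preimage of $K$, we silently rename that preimage so that it is fixed. By compactness, it suffices to check separation for a finite $D$ and one UCQ $p$ that is false under $g$, by finding a model containing $D$ in which $p$ is false.

### Undoing Equalities

**Lemma 9.** *If $I$ is closed, then $(I,adom(I))$ is separating.*

*Proof.* Let $K=adom(I)$, let $D,g,p$ be as above, and put $C=adom(D)\cap K$. Consider equivalence relations $\sim$ on $adom(D)$ that are contained in the kernel of $g$. A *$\sim$-copy* is a homomorphism from $D$ to a model whose kernel is $\sim$ and under which $p$ is false. A family of copies is *disjoint* if they agree on $C$ and any two ranges meet only in the image of $C$. Call $\sim$ *attainable* if some model has an infinite disjoint family of $\sim$-copies.

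The kernel of $g$ is attainable. Indeed, $g$ sends $adom(D)\setminus C$ outside $I$. By closedness, $I$ has copies that fix $C$ and otherwise avoid any prescribed finite set.

Let $\sim$ be a minimal attainable relation. If it is the identity, we are done. Otherwise, split a class $Z$ into nonempty parts $Z_1,Z_2$, obtaining an unattainable relation $\sim'$. Since $g$ is reduced, $Z$ is disjoint from $C$, and no fact contains two elements of $Z$.

By compactness, there is a largest $n\ge0$ such that some model $M$ has a disjoint family of $n$ $\sim'$-copies and infinitely many $\sim$-copies. Again by compactness, there is $n'$ such that

> (∗) no model has a disjoint family of $n+1$ $\sim'$-copies and $n'$ $\sim$-copies.

Reserve the $n$ $\sim'$-copies in $M$ and $n'$ of the $\sim$-copies. Let $\bar c$ list their values and the image of $C$, without repetition. For each remaining copy $f$, add to $M$ the fact
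$$F(\bar c,t_f,\bar e_f,f(Z)).$$
Here $t_f$ is a fresh tag, and $\bar e_f$ lists the values of the classes outside $C$ other than $Z$.

An atom $F(\bar z,t,\bar y,x)$ thus describes the reserved maps and one further map on $adom(D)$. Add a linear TGD stating that all these maps are homomorphisms.

Two atoms $F(\bar z,t,\bar y,x)$ and $F(\bar z,t,\bar y,x')$ also describe a map $f'$. It sends $Z_1$ to $x$ and $Z_2$ to $x'$, and is given elsewhere by $\bar z,\bar y$. Add denials with these two atoms in the body that forbid

- $p$ under $f'$ or under any reserved map; and
- each equality between distinct variables among $\bar z,\bar y,x,x'$, except $x=x'$.

The expansion of $M$ satisfies these rules, because the tag determines the copy. In any model of the extended theory, $f'$ is a homomorphism, since no fact meets both $Z_1$ and $Z_2$. If $x\ne x'$, it is a further $\sim'$-copy disjoint from the reserved ones, contrary to (∗). So the last argument of $F$ is determined by the others. Lemma 7, applied with $(t,\bar y)$ in place of $\bar y$, contradicts grid-freeness. ∎

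### Guarding the Steps

We need a counting lemma. Its proof resembles the standard bound on weak coloring numbers (Kierstead and Yang 2003).

**Lemma 10.** *Let $r\ge1$, and let $M$ be the union of a sequence $D_0\subseteq D_1\subseteq\cdots$ of $r$-guarded steps, with $K\subseteq adom(D_0)$. From any $u\notin adom(D_0)$, at most $rm^r$ elements of $adom(D_0)\setminus K$ can be reached in $M$ by a path of length at most $r$ whose other vertices lie outside $adom(D_0)$.*

*Proof.* The *birth* of an element is the first stage at which it occurs. By guardedness, an edge between two elements outside $K$ is already present at the later of their births.

Take a shortest path of the stated kind to a given endpoint. We claim that births do not increase along it. Otherwise, since the path ends at birth 0, it has a segment of vertices born at one stage whose two neighbors on the path were born earlier. All edges along this part of the path were added at that stage. By $r$-guardedness the two neighbors are adjacent, so the path can be shortened.

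Hence each edge of the path lies in a fact added at the birth of its first vertex. This leaves at most $m$ choices for each next vertex. ∎

The next lemma is the core of the proof. A shortest unavoidable unguarded path will supply the separate facts required by Lemma 6.

**Lemma 11.** *Let $(I,K)$ be separating, and let $g$ be a $K$-reduced homomorphism from a finite instance $D$ to a pure extension of $I$. Then every trigger in $D$ has a guarded step to which $g$ extends as a homomorphism fixing $K$.*

*Proof.* A *situation* is a pair $(E,J)$ with $I\subseteq E\subseteq J$, where $E$ is countable and $J$ is a pure extension of $I$. We prove the following by induction on $r$.

> **S($r$).** For every situation $(E,J)$ and trigger in $E$, there are an $r$-guarded step $E'$ and a model $J'\supseteq E'$ with $tp_{J'}(E)\subseteq tp_J(E)$.

Note that $(E',J')$ is again a situation. S(0) holds with $J'=J$.

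Assume S($r-1$), and fix a situation and a trigger. By compactness and Zorn's lemma, we may replace $J$ so that $tp_J(E)$ is minimal under inclusion among all models containing $E$. Among the disjuncts $\psi$ and their matches $h'$ in $J$ extending the trigger, choose one that sends as many existential variables as possible into $adom(E)$.

If the step $E\cup h'(\psi)$ is $r$-guarded, we are done. Otherwise $h'(\psi)$ has a path
$$a=w_0,w_1,\dots,w_d=b,\qquad 1\le d\le r,$$
whose inner vertices are new and whose ends $a,b\in adom(E)\setminus K$ are not adjacent in $E$. We show that this is impossible.

Let $\theta$ be the conjunction of the facts in $h'(\psi)$, with the new elements read as variables. By the choice of $h'$,

> (†) no solution of $\theta$ in $J$ sends a variable into $adom(E)$.

Extend $E$ to $E^*$ by adding clones $a_i$ of $a$ and $b_j$ of $b$, for $i,j\in\mathbb N$. That is, copy every fact containing $a$ with $a_i$ in its place, and likewise for $b$. No fact of $E$ contains both $a$ and $b$. The map $\pi:E^*\to J$ that sends clones to their originals and fixes $E$ is $K$-reduced.

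Call a model $M\supseteq E^*$ *admissible* if $tp_M(E^*)\subseteq tp(\pi)$. Admissible models exist because $(I,K)$ is separating, and they are pure extensions of $I$. Let $\theta_{ij}$ be $\theta$ with $a_i,b_j$ in place of $a,b$.

*Claim 1. In an admissible model $M$, every $\theta_{ij}$ has a solution, and no solution sends a variable into $adom(E^*)$.*

Replacing $a,b$ by $a_i,b_j$ gives an injective homomorphism $E\to M$ whose type is contained in $tp_J(E)$. By minimality the two types are equal, which gives a solution. Suppose a solution sent a variable $w$ to $u\in adom(E^*)$. Then the existential closure of $\theta_{ij}\wedge w=u$ would belong to $tp(\pi)$, contrary to (†). This proves Claim 1.

Let $\alpha$ be an atom of $\theta$ containing $a$ and $w_1$, with relation symbol $R$. The *load* of an $R$-fact is the number of pairs $(i,j)$ for which it is the image of the atom corresponding to $\alpha$ under a solution of $\theta_{ij}$.

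*Claim 2. In some admissible model the loads are bounded.*

Start from $E^*$ and an admissible model, and apply S($r-1$) repeatedly, treating all triggers in a fair order. The union $M$ of the steps is a model. It is admissible, because a CQ true in $M$ holds at some stage, and hence in the model accompanying that stage.

A fact counted for $(i,j)$ determines $i$, through the position of $a$ in $\alpha$. If $d=1$, it also determines $j$. If $d\ge2$, it determines the value $u$ of $w_1$. By Claim 1, there is then a path of length at most $r-1$ from $u$ to $b_j$ whose other vertices lie outside $adom(E^*)$. Lemma 10 bounds the number of possible $j$. This proves Claim 2.

Choose an admissible model $M_0$ whose maximum load $\mu$ is least. By the two claims, $1\le\mu<\infty$. Every admissible model has a fact of load at least $\mu$.

Admissible models are axiomatized by $\Sigma$, the facts of $E^*$, the distinctness of its elements, and the negations of the CQs outside $tp(\pi)$. By compactness, finitely many of these axioms already force a fact that is counted for $\mu$ pairs from a fixed finite set. Choose $n$ larger than all clone indices involved.

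Replace $a_0,\dots,a_{n-1}$ by variables $\bar x$, replace $b_0,\dots,b_{n-1}$ by $\bar y$, and replace the other elements involved by $\bar z$. We obtain
$$\Sigma\models\lambda(\bar z,\bar x)\wedge\rho(\bar z,\bar y)\to p(\bar z,\bar x,\bar y)\vee\exists\bar s\,\kappa(\bar z,\bar x,\bar y,\bar s).$$
Here $\lambda$ and $\rho$ collect the facts used, and $p$ collects the forbidden CQs and equalities. The UCQ $\kappa$ says that $R(\bar s)$ is counted for at least $\mu$ pairs with $i,j<n$.

In $M_0$, cut both sequences of clones into consecutive blocks of length $n$. Both $E^*$ and $tp(\pi)$ are invariant under permutations of each sequence. So every pair of blocks satisfies $\lambda\wedge\rho\wedge\neg p$. A tuple $\bar s$ satisfying $\kappa$ for two different pairs of blocks would give a fact of load at least $2\mu>\mu$. Lemma 6 now contradicts grid-freeness. This proves S($r$).

To finish, rename $D$ so that it shares only elements of $K$ with $I$. Extend $g$ by the identity to $E=I\cup D$. This map is $K$-reduced, so separation gives a situation $(E,J)$ with $tp_J(E)\subseteq tp(g)$. By S($m$), the trigger has a guarded step $E\cup h'(\psi)$ to which $g$ extends.

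The step $D\cup h'(\psi)$ is guarded too. Indeed, consider a path in $h'(\psi)$ that starts in $adom(D)\setminus K$ and continues through elements new for $E$. It cannot reach $adom(I)\setminus K$, because its ends would not be adjacent in $E$. Thus every path relevant to guardedness over $D$ is already covered by guardedness over $E$. Its ends are adjacent in $E$, and hence in $D$. ∎

### Bounding the Number of Nominals

Lemma 9 treats all elements of $I$ as nominals. To obtain a finite theory, we need a bound that is independent of $I$.

**Lemma 12.** *There is a number $k$ such that every closed model $I$ has a set $K$ of at most $k$ elements for which $(I,K)$ is separating.*

*Proof.* For a model $J$ and $K\subseteq adom(J)$, call $(J,K)$ *smooth* if, for every $K$-reduced $g:D\to J$, every trigger in $D$ has a step to which $g$ extends as a $K$-reduced homomorphism. It suffices to check this when $D$ is the image of the body of the trigger, since new elements can be chosen fresh. So, for each $k$, a first-order sentence expresses that $(J,K)$ is smooth for some $K$ of size at most $k$.

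*Claim. For some $k$, every model satisfies this sentence.*

Suppose not. By compactness, there is a countable model $J$ that is not smooth for any finite $K$. It is infinite, because $(J,adom(J))$ is smooth. Enumerate its elements, and let $K_n$ consist of the first $n$.

For each $n$, choose a trigger and a $K_n$-reduced map $g_n$ on the image of its body that witness the failure of smoothness. Pass to a subsequence such that, up to renaming, the instance $D$ and the trigger are always the same, and each sequence $(g_n(u))_n$ is constant or injective. Call $u\in adom(D)$ *fixed* or *moving* accordingly. We may assume that the values of fixed elements lie in $K_n$. Distinct fixed elements then have distinct values.

Let $I$ be a closed pure extension of $J$. Let $I^*$ be a nonprincipal ultrapower of $I$ over the remaining indices, and let $g:D\to I^*$ be the limit of the $g_n$. The model $I^*$ is a pure extension of $I$. Moving elements are sent outside $I$, so $g$ is $adom(I)$-reduced.

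By Lemmas 9 and 11, $g$ extends to a step $D'$ that is guarded relative to $adom(I)$. Put $C=adom(D')\cap adom(I)$. By Łoś's theorem, infinitely many $g_n$ extend to homomorphisms $D'\to I$ fixing $C$.

Take finitely many such indices, more than $|C|\cdot|adom(D)|$. The existence of extensions that agree with each other on $C$ is expressed by a CQ with parameters in $J$. By purity, there are such extensions $g'_n:D'\to J$. For each moving $u$ and each $c\in C$, the equality $g'_n(u)=g'_n(c)$ holds for at most one of the indices. Fix an index $n$ for which none of these equalities holds.

In $D'$, identify elements with the same $g'_n$-value if they are adjacent or that value lies in $K_n$, and close transitively. The induced map on the quotient is $K_n$-reduced. We show that no two elements of $D$ are identified.

If they were, their value would lie outside $K_n$, since $g_n$ is reduced. There would then be a path of constant value between two distinct elements of $D$, with inner vertices outside $D$. Its ends are moving, so the path avoids $C$ by the choice of $n$. Its ends are not adjacent in $D$, since $g_n$ is reduced. This contradicts the guardedness of $D'$.

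The quotient is therefore a step with a $K_n$-reduced extension of $g_n$, contrary to the choice of $g_n$. The claim follows.

Now let $I$ be any closed model, and choose $K$ of size at most $k$ with $(I,K)$ smooth. Let $g$ be a $K$-reduced map from a finite $D$ to a pure extension, under which a UCQ $p$ is false. Since $K$ is finite, being reduced amounts to finitely many negated equalities. Closedness gives a $K$-reduced map $g_0:D\to I$ under which $p$ is false.

Apply smoothness to all triggers in a fair order. The union of the steps is a model containing $D$, and it maps to $I$ by an extension of $g_0$. Hence $p$ is false in it. ∎

### Constructing the Clique-Guarded Theory

**Proposition 13.** *Every grid-free theory $\Sigma$ is expressible in $\mathsf{CG}^\vee$. If it is also uniform, it is expressible in $\mathsf{CG}$.*

*Proof.* Take $k$ from Lemma 12. For $0\le j\le k$, we define a theory $\Sigma_j$ that temporarily uses constants $K=\{c_1,\dots,c_j\}$.

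Take any rule of $\Sigma$, with body $\varphi$, and any substitution $h$ that replaces its body variables by body variables or constants. View $D=h(\varphi)$ as an instance with trigger $h$. Include in $\Sigma_j$ the rule
$$D\ \to\ \bigvee_{x,y\text{ adjacent}}x=y\ \vee\ \bigvee_{x,\,i}x=c_i\ \vee\ \bigvee\exists\bar w\,h'(\psi).$$
Here $x,y$ range over the variables of $D$. The last disjunction ranges over the guarded steps for the trigger, with new elements $\bar w$. There are finitely many of these up to renaming. Two properties hold.

(a) *$\Sigma_j$ entails $\Sigma$.* Given a match of $\varphi$, choose $h$ as follows. Replace each variable whose value interprets a constant by the first such constant. Replace every other variable by the first variable with the same value. All the displayed equalities are then false, so a step supplies the head.

(b) *Every closed model $I$ has an interpretation of $c_1,\dots,c_j$, for some $j\le k$, under which all pure extensions of $I$ satisfy $\Sigma_j$.* Interpret the constants by the set from Lemma 12. A match that falsifies the displayed equalities is $K$-reduced, so Lemma 11 applies.

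Let $\mathcal S=\{\Sigma_0,\dots,\Sigma_k\}$. If $\Sigma$ is uniform, let $\mathcal S$ instead consist of all Horn theories obtained from these by keeping at most one disjunct in each rule. In both cases $\mathcal S$ is finite, and its members entail $\Sigma$.

We claim that every closed model $I$ satisfies a member of $\mathcal S$ under some interpretation of the constants. By (b), only the uniform case needs an argument. Let $D\to\chi_1\vee\dots\vee\chi_l$ be a rule of the theory $\Sigma_j$ given by (b). If $D$ has no match in $I$, keep no disjunct. Otherwise, apply compactness to the axioms for pure extensions of $I$. This gives
$$\Sigma\models\eta(\bar z)\wedge D(\bar z,\bar x)\to p(\bar z)\vee\chi_1(\bar z,\bar x)\vee\dots\vee\chi_l(\bar z,\bar x),$$
where $\eta$ is a conjunction of relational atoms, $p$ is a UCQ, and $\eta\wedge\neg p$ holds in $I$ at a tuple that includes the constants. By uniformity, one disjunct holds at all matches of this body in $I$. It cannot be $p$, since $D$ has a match. So it is some $\chi_i$, and we keep that one. This proves the claim.

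It remains to combine the members of $\mathcal S$ and remove the constants. For each $\Delta\in\mathcal S$, take a fresh nullary symbol $S_\Delta$ and, for each constant $c$, a fresh unary symbol $N_{\Delta,c}$. Let $\Sigma'$ consist of the following rules.

- The switch $\top\to\bigvee_{\Delta}S_\Delta$.
- The nominal axioms for the $N_{\Delta,c}$, and the rules $S_\Delta\to\exists x\,N_{\Delta,c}(x)$.
- The rules of each $\Delta$, with $S_\Delta$ added to the body. Each occurrence of a constant $c$ is replaced by its own fresh variable $v$, accompanied by $N_{\Delta,c}(v)$. This variable is universal in the body and existential in the head.

Since each occurrence has its own variable, constants do not connect pieces. Guardedness of the steps therefore makes these rules clique-guarded. Thus $\Sigma'\in\mathsf{CG}^\vee$, and $\Sigma'\in\mathsf{CG}$ in the uniform case.

Every model of $\Sigma'$ is a model of $\Sigma$. Conversely, suppose that $D\cup\Sigma\not\models q$ for a database and a Boolean UCQ over $\mathscr R$. Take a countable countermodel and a closed pure extension of it. This extension still refutes $q$. It satisfies a member of $\mathcal S$, so it expands to a model of $\Sigma'$. Hence $D\cup\Sigma'\not\models q$. ∎

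### Proofs of the Main Theorems

Let $T$ be modular, $\Sigma\in T$ and $\Gamma\in\langle\Sigma\rangle$. Let $q$ be an atomic query whose symbol does not occur in $\Gamma$. Replace the head of each added denial by a fresh nullary atom $G$, and add $G\to q$. The resulting theory $\Gamma^q$ belongs to $T$. For databases $D$ that mention neither of these two symbols, $D\cup\Gamma^q\models q$ iff $D\cup\Gamma$ has no model.

*Proof of Theorem 1.* If some theory of $T$ is not grid-free, Lemma 5 gives condition 3. If all are grid-free but one is not uniform, Lemma 8 and Propositions 4 and 13 give condition 2. Otherwise these two propositions give condition 1. If PTIME ≠ NP, the stated complexities are mutually exclusive. ∎

*Proof of Theorem 2.* Let $T$ induce a decidable modular language, and suppose that some $\Sigma\in T$ is not grid-free. Take $\Gamma'$ and $D^w$ from Lemma 5. Add to $\Gamma'$ the linear TGD with empty body whose head is $D^w$ with all elements existentially quantified. The resulting theory $\Gamma_w$ has no model iff the machine halts on $w$.

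Rename its symbols away from $\mathscr D\cup\mathscr Q$, and choose an atomic query $q$ over $\mathscr Q$. Query answering for $\Gamma_w^q$ on any fixed $\mathscr D$-database then decides halting, a contradiction. So all theories of $T$ are grid-free, and they are expressible in $\mathsf{CG}^\vee$ by Proposition 13. Since $\mathsf{CG}^\vee$ is modular, and decidable by Proposition 4, part 1 follows.

Every PTIME-compilable language is decidable. If PTIME = NP, then $\mathsf{CG}^\vee$ is PTIME-compilable by Proposition 4, and part 1 shows that it is universal.

If PTIME ≠ NP, all theories of a PTIME-compilable modular language are uniform. Otherwise, rename the theory of Lemma 8 away from $\mathscr D\cup\mathscr Q$, and let a linear TGD project a symbol of $\mathscr D$ onto $E$. This would decide 4-colorability in polynomial time. By Proposition 13, all the theories are therefore expressible in $\mathsf{CG}$. This language is modular, and it is PTIME-compilable by Proposition 4. ∎

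*Proof of Corollary 3.* It suffices to show that Horn theories are uniform. Suppose a model has matches $\bar a_1,\dots,\bar a_n$ of $\varphi$ such that $\bar a_i$ refutes $p_i$. The $n$-th direct power is again a model, and in it the product of these matches refutes every $p_i$. So the theory does not entail $\varphi\to p_1\vee\dots\vee p_n$. ∎

**Remark 1.** The third condition of Definition 1 cannot be dropped from these theorems. Datalog is tractable and closed under union and renaming, but $E(x,y)\wedge E(y,z)\to Q(x,z)$ is not expressible in $\mathsf{CG}^\vee$. In the model built in Proposition 4, nonadjacent database elements outside a bounded set remain nonadjacent. This rule violates that property on sufficiently many disjoint paths of length two.

## Concluding Remarks

Among DED-languages that are closed under union and renaming and contain linear TGDs and monadic Datalog, tractable OMQA has a universal language with a simple syntax. Unless PTIME = NP, frontier-guarded TGDs and denials need only be extended by clique guards, equalities between adjacent variables, nominals and switches. Any further gain in expressiveness within this family causes coNP-hardness or undecidability.

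Our translation preserves UCQ answers. We have not shown that it preserves all models, and the compactness arguments give no bound on its size. The results also do not address first-order rewritability, since monadic Datalog expresses reachability. It remains open what happens over weaker base languages, such as linear TGDs alone, and for first-order axioms beyond DEDs.
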